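\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.4in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\T}{^{\mathsf{T}}}
\DeclareMathOperator{\err}{err}
\newcommand{\qed}{\hfill\rule{3pt}{8pt}}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}

\begin{document}

\title{Sample Complexity of Mahalanobis Metric Learning:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Mahalanobis metric reweights features so that distances reflect class
labels. Verma and Branson (2015) showed that learning such a metric on $\R^D$
to accuracy $\epsilon$, under a Lipschitz distance-based loss, takes on the
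order of $D/\epsilon^2$ samples in the worst case. We give a short proof of
their upper and lower bounds. The main simplification is in the lower bound.
Placing most of the probability on one point of known label turns the pairwise
error into an average over coordinates, up to a second-order term, and a
one-line moment estimate then limits what any learner can achieve. The argument
keeps the original constants and extends the bound from empirical error
minimizers to all algorithms. It also uses the same loss function in every
dimension.
\end{abstract}

\section{Introduction}

When observations are described by many numerical features, only some of those
features may bear on the label. Euclidean distance treats them all alike.
\emph{Metric learning} uses labelled data to choose a linear reweighting under
which observations with equal labels are close and the others are far apart
\citep{xing,davis}. How much data does this choice require as the number $D$ of
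features grows?

\citet{vb} answered this question with a pair of bounds for distance-based
losses. Order $D/\epsilon^2$ samples suffice for every Lipschitz loss, and
there is a loss for which empirical error minimization needs more than
$(D+1)/(512\epsilon^2)$ samples. This is the theorem we reprove; our Lemmas
\ref{lm:upper} and \ref{lm:lower} correspond to their Lemmas 1 and
2.\footnote{We use the numbering of the arXiv version. That paper also has
separate results on a classifier-based error, which we do not treat.}

The difficult half is the lower bound. The loss is evaluated on two independent
observations, so one cannot design the distribution of pairs freely, and the
best decisions for different pairs are tied together. The original proof deals
with this by describing the optimal metrics on a regular simplex and then
analyzing a classification problem on pairs of vertices.

We avoid the coupling by using an \emph{anchor}. The origin receives
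probability $3/4$ and a fixed label, and each coordinate vector $e_i$ receives
a label with a small bias $\pm\alpha$. A pair $(0,e_i)$ then carries a signal
of size $\alpha$, while a pair $(e_i,e_j)$ carries only $\alpha^2$ and can be
bounded trivially. The learner is left with guessing $D$ independent signs. We
never have to identify the optimal metric or the empirical minimizer.

For the upper bound we keep the usual Rademacher approach, and merge
symmetrization and contraction into one short calculation. Both proofs are
given in full in the appendix. The only result quoted beyond elementary
probability is McDiarmid's inequality, which the lower bound does not need. The
same proofs apply to norm-bounded metrics (Corollary \ref{cor:norm}).

\section{Preliminaries}

Let $\D$ be a distribution on $\R^D\times\{0,1\}$. We say that $\D$ has
\emph{bound} $B$ if $\|x\|\le B$ almost surely. The class of weighting metrics,
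and the squared distance induced by one of them, are
\[
\M:=\{M\in\R^{D\times D}\mid \sigma_{\max}(M)=1\},
\qquad
\rho_M(x,x'):=\|M(x-x')\|^2 ,
\]
where $\sigma_{\max}$ is the largest singular value.

\medskip
\noindent\textbf{Distance-based error.}
A loss $\phi(\rho,Y)$ takes a squared distance $\rho\ge0$ and a bit $Y$ that
records whether two labels agree. We call it $\lambda$-Lipschitz if it is so in
$\rho$ for each $Y$. The error of $M$ is
\[
\err(M,\D):=\E\,\phi\big(\rho_M(x,x'),\ind[y=y']\big),
\]
where $(x,y)$ and $(x',y')$ are independent draws from $\D$. The standard
example, for thresholds $0\le U<L$ and with $[a]_+:=\max\{a,0\}$, is
\[
\phi^\lambda_{L,U}(\rho,1):=\min\{1,\lambda[\rho-U]_+\},
\qquad
\phi^\lambda_{L,U}(\rho,0):=\min\{1,\lambda[L-\rho]_+\}.
\]

\medskip
\noindent\textbf{Paired samples.}
A paired sample $S_m$ consists of $2m$ independent draws from $\D$, grouped
into $m$ disjoint pairs. The empirical error $\err(M,S_m)$ is the average loss
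over these pairs. Since $\M$ is compact and both errors are continuous in $M$,
they have minimizers. We write $M^*$ for a minimizer of $\err(\cdot,\D)$ and
$M^*_m$ for a minimizer of $\err(\cdot,S_m)$.

\section{Learning a Metric from Paired Samples}

We want to know how large $m$ must be before a learned metric has error within
$\epsilon$ of $\err(M^*,\D)$.

\subsection{Upper Bound Analysis}

The empirical errors of all metrics converge at a common rate.

\begin{lemma}\label{lm:upper}
Let $\D$ have bound $B$, let $\phi$ be any $\lambda$-Lipschitz loss, and put
$\kappa:=|\phi(0,1)-\phi(0,0)|$. For every $m\ge1$ and $0<\delta<1$, with
probability at least $1-\delta$,
\[
\sup_{M\in\M}\big[\err(M,\D)-\err(M,S_m)\big]
\le 8\lambda B^2\sqrt{\frac Dm}
+(8\lambda B^2+\kappa)\sqrt{\frac{\ln(1/\delta)}{2m}} .
\]
\end{lemma}

For $\delta\le1/2$ and $\kappa=O(\lambda B^2\sqrt D)$, this is the rate
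$O\big(\lambda B^2\sqrt{D\ln(1/\delta)/m}\big)$ of \citet{vb}. Their statement
does not display $\kappa$, but their proof takes the loss to be bounded. Some
such term is necessary: the loss $\phi(\rho,Y)=\kappa Y$ is $0$-Lipschitz, and
for balanced labels its empirical error fluctuates by order $\kappa/\sqrt m$.

The offset $\kappa$ has no effect on learning. Subtracting $\phi(0,Y)$ from the
loss makes $\kappa=0$ and shifts each of the two errors by an amount that does
not depend on $M$. Apply Lemma \ref{lm:upper} to the shifted loss and to its
negative, each with $\delta/2$, and use $\err(M^*_m,S_m)\le\err(M^*,S_m)$. For
\emph{every} $\lambda$-Lipschitz loss we obtain, with probability at least
$1-\delta$,
\begin{equation}\label{eq:erm}
\err(M^*_m,\D)-\err(M^*,\D)
\le16\lambda B^2\Bigg(\sqrt{\frac Dm}+\sqrt{\frac{\ln(2/\delta)}{2m}}\Bigg).
\end{equation}
Hence $m\ge512(\lambda B^2/\epsilon)^2\big(D+\ln(2/\delta)\big)$ pairs suffice
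for accuracy $\epsilon$.

\subsection{Lower Bound Analysis}

No algorithm can improve on the order $D/\epsilon^2$.

\begin{lemma}\label{lm:lower}
Let $D\ge2$, and take the loss $\phi^\lambda_{L,U}$ with $\lambda=2$, $U=1/2$
and $L=1$. Fix $0<\epsilon,\delta<1/64$ and a sample size
\[
m\le\frac{D+1}{512\epsilon^2}.
\]
For every algorithm $\A$, possibly randomized, that maps $S_m$ to a metric in
$\M$, there is a distribution $\D$ with bound $B=1$ such that
\[
\Prob\big[\err(\A(S_m),\D)-\err(M^*,\D)>\epsilon\big]>\delta .
\]
\end{lemma}

The algorithm may use all $2m$ labels, and not only their agreements. As in the
original proof, the distribution is chosen after $m$. The condition $D\ge2$ is
not written in the original statement but is needed there too, because for
$D=1$ the two metrics $\pm1$ have the same error.

Lemma \ref{lm:lower} is stronger than the original in two respects. First, $\A$
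need not minimize the empirical error. Second, $\lambda B^2=2$ in every
dimension. The original construction has $\lambda B^2=D/4$, for which
Eq.~\eqref{eq:erm} only guarantees success with order $D^3/\epsilon^2$ samples.
Here, at any fixed $\delta<1/64$, the upper and lower bounds agree up to a
constant factor for one and the same loss.

\section{Data with Few Informative Features}

When few features matter, a metric of small Frobenius norm may already perform
well. Following \citet{vb}, for an integer $1\le d\le D$ define
\[
\M^d:=\{M\in\M\mid\|M\T M\|_F^2\le d\},
\]
so that $\M^D=\M$. Both bounds carry over with $d$ as the dimension.

\begin{corollary}\label{cor:norm}
Lemma \ref{lm:upper} holds with $\M^d$ in place of $\M$ and $\sqrt{d/m}$ in
place of $\sqrt{D/m}$. If $d\ge2$, then Lemma \ref{lm:lower} holds for
$m\le(d+1)/(512\epsilon^2)$, with $M^*$ the best metric in $\M^d$.
\end{corollary}

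The first assertion is the norm-based refinement in Lemma 5 of \citet{vb}. The
second shows that its dependence on $d$ cannot be improved.

\section{Discussion and Conclusion}

The closest earlier argument is that of \citet{vb}, and we know of no other
proof of the lower bound in their model. They compute centroids of bipartitions
of a simplex and argue that the population and empirical minimizers collapse
its vertices to two points. They then pass to classification on pairs,
condition on the number of visits to each vertex, and extend a coin-testing
bound \citep[Lemma 5.1]{ab} to two coins. In our proof the expansion in
Eq.~\eqref{eq:expand} replaces the geometry and the reduction, and
Eq.~\eqref{eq:moment} replaces the visit counts and both coin lemmas.

Averaging over a cube of slightly biased coins is the classical method of
\citet{assouad}; see \citet{dl} and \citet[Theorem 5.2]{ab} for its use in
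classification. \citet{kp} obtain exact constants for classification by a
Bayesian analysis of the same label sums $T_i$ that we use. A heavy point of
known label also appears in \citet{ehkv} and \citet{dl}, where it makes the
remaining points rare. Here its purpose is to be their usual partner in a pair.

Lower bounds are known in several neighboring models. \citet{jmn} study
low-dimensional metrics learned from triplet comparisons, \citet{alon} allow
arbitrary distributions on labelled tuples, and \citet{wk} apply Assouad's
lemma to smooth boundaries learned from pairwise labels. These results concern
different sampling models or hypothesis classes from those of Lemma
\ref{lm:lower}.

We claim no new idea for the upper bound. It condenses the Rademacher method
\citep{bm}, using the term-by-term proof \citep{mz} of the contraction
principle \citep{lt}. The Frobenius norm estimate is the one used by
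\citet{cgy} and \citet{vb}, and later by \citet{pk}. The main gain is on the
other side: with an anchor, the lower bound for pairs is no harder to prove
than the lower bound for ordinary classification.

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Lemma \ref{lm:upper}}

For a pair $w=((x,y),(x',y'))$, let $f_M(w)$ be the loss of $M$ on $w$, and put
\[
V(w):=\lambda(x-x')(x-x')\T,
\qquad
g_M(w):=\lambda\rho_M(x,x')=\langle M\T M,V(w)\rangle_F .
\]
The Lipschitz condition gives
$|f_M(w)-f_N(w)|\le\Delta_{M,N}(w):=|g_M(w)-g_N(w)|$.
With $w_1,\dots,w_m$ the sample pairs, we must bound $Z/m$, where
\[
Z:=\sup_{M\in\M}\sum_{i=1}^m\big(\E f_M-f_M(w_i)\big).
\]

Let $w,w'$ be independent random pairs and $\xi$ an independent uniform sign.
For any continuous $F:\M\to\R$,
\begin{align*}
2\,\E\sup_M&\big[F(M)+\E f_M-f_M(w)\big]\\
&\le\E\sup_M\big[F(M)+f_M(w')-f_M(w)\big]
   +\E\sup_N\big[F(N)+f_N(w)-f_N(w')\big]\\
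&\le\E\sup_{M,N}\big[F(M)+F(N)+\Delta_{M,N}(w)+\Delta_{M,N}(w')\big]\\
&\le\E\sup_{M,N}\big[F(M)+F(N)+2\Delta_{M,N}(w)\big]\\
&=2\,\E\sup_M\big[F(M)+2\xi g_M(w)\big].
\end{align*}
Here (i) the first step is Jensen's inequality, (ii) the second is the
Lipschitz condition, (iii) the third bounds the supremum of an average by the
average of two identically distributed suprema, and (iv) the last holds because
symmetry in $M,N$ lets us replace $\Delta_{M,N}$ by $g_M-g_N$, after which the
supremum splits into the cases $\xi=1$ and $\xi=-1$.

Apply this to the $m$ summands of $Z$ in turn, each time conditioning on the
variables in the other summands and calling their sum $F$. With independent
uniform signs $\xi_i$, we get
\[
\E Z\le2\,\E\sup_{M}\Big\langle M\T M,\sum_i\xi_iV(w_i)\Big\rangle_F
\le2\sqrt D\,\Big(\sum_i\E\|V(w_i)\|_F^2\Big)^{1/2}
\le8\lambda B^2\sqrt{Dm},
\]
by Cauchy--Schwarz, orthogonality of the signs, $\|M\T M\|_F\le\sqrt D$ and
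$\|V(w)\|_F\le4\lambda B^2$.

Finally, $0\le\rho_M\le4B^2$, so each loss value is within $4\lambda B^2$ of
$\phi(0,0)$ or of $\phi(0,1)$. Changing one pair therefore changes $Z$ by at
most $c=8\lambda B^2+\kappa$, and Lemma \ref{lm:mcd} completes the proof. \qed

\begin{lemma}[\citealp{mcd}]\label{lm:mcd}
Let $Z$ be a function of $m$ independent random variables that changes by at
most $c$ when any one of them is changed. Then for $0<\delta<1$, with
probability at least $1-\delta$, we have $Z\le\E Z+c\sqrt{m\ln(1/\delta)/2}$.
\end{lemma}

\subsection{Proof of Lemma \ref{lm:lower}}

Write labels as signs $s:=2y-1$. Let $h(\rho)$ be $3-4\rho$ clipped to
$[-1,1]$, so that $h(\rho)=1$ for $\rho\le1/2$ and $h(\rho)=-1$ for $\rho\ge1$.
The loss on a pair with signs $s,s'$ is then $\frac12\big(1-ss'h(\rho)\big)$.

Set $\alpha:=32\epsilon/3<1/6$. For $\theta\in\{\pm1\}^D$, define $\D_\theta$
as follows.
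\begin{itemize}
\item With probability $3/4$, take $x=0$ and $s=1$.
\item Otherwise take $x=e_i$ with $i$ uniform in $\{1,\dots,D\}$, and draw a
sign $s$ with mean $\alpha\theta_i$.
\end{itemize}

\noindent\textbf{Proof overview.}
We regard $h(\|Me_i\|^2)$ as a guess of $\theta_i$, and give $M$ the score
\[
G_\theta(M):=\frac1D\sum_{i=1}^D\theta_i\,h(\|Me_i\|^2)\in[-1,1].
\]
We show that an accurate metric must score more than $4/9$, while any algorithm
scores less than $5/12$ on average.

\medskip
\noindent\textbf{An accurate metric has a high score.}
A random pair contains the origin twice, once or not at all with probabilities
$9/16$, $3/8$ and $1/16$. Its two signs are independent given its points, so
\begin{equation}\label{eq:expand}
1-2\err(M,\D_\theta)=\E\big[ss'h(\rho_M(x,x'))\big]
=\frac9{16}+\frac{3\alpha}8\,G_\theta(M)+\frac{\alpha^2}{16}\,R_\theta(M),
\end{equation}
where $R_\theta(M):=D^{-2}\sum_{i,j}\theta_i\theta_jh(\rho_M(e_i,e_j))$ lies in
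$[-1,1]$.

Some metric in $\M$ has score $1$. Take the orthogonal projection onto the span
of $\{e_i\mid\theta_i=-1\}$. If this set is empty, project onto the line
through $e_1+e_2$ instead, which makes every $\|Me_i\|^2\le1/2$. Since $M^*$ is
at least as good as this projection, Eq.~\eqref{eq:expand} gives, for every
$M\in\M$,
\begin{equation}\label{eq:excess}
\err(M,\D_\theta)-\err(M^*,\D_\theta)
\ge\frac{3\alpha}{16}\big(1-G_\theta(M)\big)-\frac{\alpha^2}{16}
=2\epsilon\Big(1-G_\theta(M)-\frac\alpha3\Big).
\end{equation}
As $\alpha/3<1/18$, the right side exceeds $\epsilon$ whenever
$G_\theta(M)\le4/9$.

\medskip
\noindent\textbf{Every algorithm has a low average score.}
Draw $\theta$ uniformly, and then draw the $2m$ observations $(x_j,s_j)$ of
$S_m$ from $\D_\theta$. Let $T_i:=\sum_js_j\ind[x_j=e_i]$, and write
$\alpha=\tanh\beta$. For $t=\pm1$ we have $1+\alpha t=e^{\beta t}/\cosh\beta$,
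so the posterior probability of $\theta$ is proportional to
$\prod_ie^{\beta\theta_iT_i}$. Thus
\[
\mu_i:=\E[\theta_i\mid S_m]=\tanh(\beta T_i).
\]
Since $T_i$ is an integer and $\tanh$ is odd and concave on $[0,\infty)$, we
have $|\mu_i|\le\alpha|T_i|$. Also $\mu_i$ has the sign of $T_i$. Therefore
\begin{equation}\label{eq:moment}
\E\mu_i^2\le\alpha\,\E[\mu_iT_i]=\alpha\,\E[\theta_iT_i]
=\alpha^2\,\frac{2m}{4D}\le\frac{D+1}{9D}\le\frac16 .
\end{equation}
Given $S_m$, the output $\hat M:=\A(S_m)$ is independent of $\theta$. Hence its
score $G:=G_\theta(\hat M)$ satisfies
\[
\E G=\frac1D\sum_i\E\big[\mu_i\,h(\|\hat Me_i\|^2)\big]
\le\frac1D\sum_i\E|\mu_i|\le\frac1{\sqrt6}<\frac5{12}.
\]
Markov's inequality for $1+G\ge0$ now gives
\[
\Prob[G>4/9]<\frac{17/12}{13/9}=\frac{51}{52}.
\]
So for some fixed $\theta$, the event $G\le4/9$ has probability greater than
$1/52>\delta$. On this event the excess error is greater than $\epsilon$, by
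Eq.~\eqref{eq:excess}. \qed

\subsection{Proof of Corollary \ref{cor:norm}}

The proof of Lemma \ref{lm:upper} uses $D$ only through
$\|M\T M\|_F\le\sqrt D$, and on $\M^d$ this bound improves to $\sqrt d$. For
the lower bound, run the proof of Lemma \ref{lm:lower} on $e_1,\dots,e_d$. The
metric of score $1$ is then a nonzero orthogonal projection of rank at most
$d$. For such a projection $\|M\T M\|_F^2$ equals the rank, so it belongs to
$\M^d$. \qed

\end{document}
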